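# Predicting Long-Term Effects from Many Weak Experiments without Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Past randomized experiments can serve as instruments for learning a surrogate index, which converts short-term outcomes into long-term effects despite unmeasured confounding. When the index is nonparametric, finitely many experiments generally do not identify the effect of a new one, and existing inference assumes that the resulting gap is negligible. We determine how accurately the effect can be predicted without this assumption.

We observe $K$ experiments with $n\ge2$ units per arm, drawn independently from the same unknown population as the new experiment, whose surrogate distributions are given. Outcomes and surrogate densities are bounded. Each experiment changes the surrogate density by at most a known amount $\sqrt\kappa$ in $L^2$, and the structural function has Hölder smoothness $s$ in $d$ dimensions. With $\gamma=s/d$ and $M=Kn^2\kappa^2\ge3$, the minimax mean squared error is

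$$\kappa\left(K^{-1}+M^{-\varphi(\gamma)}\right),\qquad \varphi(\gamma)=\min\Big\{\frac12,\ \frac{2\gamma+1}{2\gamma+3},\ 2\gamma\Big\}.$$

This holds up to constants if $\gamma\ge(\sqrt2-1)/2$ and $\gamma\ne1/2$, and up to a power of $\log M$ otherwise. No completeness, source or eigenvalue condition is imposed. A one-pass jackknife recursion attains the upper bound. For rough structural functions, the obstruction is a percolation threshold in the graph that links experiments to surrogate values. For sufficiently large $K$, we also construct prediction intervals that adapt to $s$ and keep their marginal coverage when the instrumental variable model is false.

**Keywords:** nonparametric instrumental variables; many weak instruments; surrogate index; minimax rates; jackknife; information percolation

## 1 Introduction

Experimenters often have to act before the outcome they care about is available. A surrogate index replaces the long-term outcome $Y$ by a function $h(X)$ of short-term outcomes (Athey et al., 2019). If $X$ and $Y$ have unmeasured common causes, regression gives the wrong index. An organization that has followed many earlier experiments to completion can instead use them as instruments (Peysakhovich and Eckles, 2018). Each experiment contributes one noisy linear equation for the structural function $h^\star$.

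Bibaut, Kallus and Lal (2024) and van der Laan, Kallus and Bibaut (2025) developed the nonparametric version of this approach. They isolate two difficulties. The first is the bias caused by small experiments, which they remove by extending the jackknife estimator of Angrist, Imbens and Krueger (1999). The second is that $K$ equations determine only a $K$-dimensional part of $h^\star$.

Because of the second difficulty, van der Laan et al. target the effect implied by the minimum-norm solution. Their inference extends to the true effect under the assumption that the difference, the *identification gap*, is negligible. Their rates for estimating the index require $s>d/2$, which is demanding when there are several short-term metrics.

This leaves open the question that motivates the method: how well can $K$ weak experiments predict the true long-term effect of the next one? We answer it when the next experiment comes from the same population as its predecessors. That population may be infinite-dimensional and arbitrarily ill-conditioned.

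### 1.1 Contributions of this work

**The minimax rate.** Under the conditions of Section 2, the minimax error has the two terms displayed in the abstract (Theorem 2). The term $\kappa/K$ is the cost of nonidentification. The term $\kappa M^{-\varphi(\gamma)}$ is the cost of small experiments, and it has three regimes.

| Smoothness $\gamma=s/d$ | $\varphi(\gamma)$ | Least favorable experiments | Bounds match up to |
|---|---|---|---|
| $\gamma>1/2$ | $1/2$ | move one feature very slightly | constants |
| $(\sqrt2-1)/2\le\gamma<1/2$ | $\frac{2\gamma+1}{2\gamma+3}$ | move many features at once | constants |
| $\gamma<(\sqrt2-1)/2$ | $2\gamma$ | move a few rough, unknown features | a power of $\log M$ |

At $\gamma=1/2$ the exponent is $1/2$, again up to logarithms. A twice differentiable index of ten metrics falls in the last row.

**An estimator for every smoothness level.** The upper bound is attained by a jackknife recursion that visits each experiment once (Theorem 1). When $n\kappa$ is bounded, its average forecast error obeys the same bound along any deterministic sequence of experiments satisfying the model.

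**A percolation lower bound.** The lower bounds apply to all predictors, including those that use the new surrogate distributions to build a synthetic experiment. For rough functions, we reduce the data to a random forest graph and construct two different long-term effects that no forest of logarithmic depth can distinguish.

**Intervals that do not rely on the model.** For independent and identically distributed (i.i.d.) experiments and sufficiently large $K$, Theorem 3 gives intervals whose marginal coverage needs only boundedness. Under the model, their width follows the upper bound without knowledge of $s$.

Section 2 sets up the problem. Section 3 presents the estimator, Section 4 the minimax theory, and Section 5 the intervals. Proofs are in the appendices.

## 2 Problem set-up

### 2.1 Data structure and target

An *experiment* is a pair $P=(P^0,P^1)$ of distributions of $(X,Y)\in[0,1]^d\times[-1,1]$, one for each arm. Let $p^0,p^1$ be the densities of $X$. The short-term and long-term effects are

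$$a_P=p^1-p^0,\qquad \tau_P=E_{P^1}Y-E_{P^0}Y .$$

For each of $P_1,\dots,P_K$ we observe $n\ge2$ units per arm. Given the experiments, all units are independent. Unless stated otherwise, $P_1,\dots,P_K,P_{\rm new}$ are i.i.d. from an unknown distribution $G$. A *predictor* $\hat\tau$ of $\tau_{\rm new}$ is any function of the historical data and of the two surrogate densities of $P_{\rm new}$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]^d$, and $\mathcal H_s$ for the unit Hölder ball of order $s>0$. The following conditions are understood to hold for $G$-almost every $P$.

**C1)** *(Bounded densities)* $p^0,p^1\le2$.

**C2)** *(Strength)* $\|a_P\|^2\le\kappa$, for a known $\kappa\in(0,1]$.

**C3)** *(Instrumental variable model)* $\tau_P=\langle a_P,h^\star\rangle$, for some $h^\star\in\mathcal H_s$ that does not depend on $P$.

Let $\mathcal G$ be the set of $G$ satisfying C1–C3. Condition C3 follows from the usual restriction $E[Y-h^\star(X)\mid Z]=0$, where $Z$ labels the arm. It also permits a separate intercept for each experiment, and it allows arbitrary confounding within arms. Condition C2 is only an upper bound, so the experiments need not be relevant in any direction.

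### 2.2 Notation and identification challenges

Put

$$F=n\kappa,\qquad S=KF,\qquad M=KF^2 .$$

Here $F$ bounds the first-stage signal-to-noise ratio of one experiment, up to a constant, and $S$ plays the role of the concentration parameter. We allow $F$ to vanish or diverge, and assume $M\ge3$ unless stated otherwise. The risk of an index $h$ is

$$\mathcal R(h)=E_G\big(\tau_P-\langle a_P,h\rangle\big)^2 .$$

Constants hidden by $\lesssim$ depend at most on $s$ and $d$.

The long-term effect of the new experiment can be far from identified. Appendix B.1 gives a $G\in\mathcal G$ for which, with probability at least $0.99$, the $K$ population equations are compatible with two values of $\tau_{\rm new}$ at distance of order $\sqrt\kappa K^{-\gamma}$. Our root mean squared error is nevertheless $O(\sqrt{\kappa/K})$ for large $n$, uniformly over $\mathcal G$. If $\gamma<1/2$, this is of smaller order than the width of that identified set.

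The reason is that a single $h^\star$ cannot be unfavorable for many experiments at once. Let $a_k^\perp$ be the part of $a_{P_k}$ orthogonal to its predecessors. The identification gap for experiment $k$ is, up to sign, $\langle a_k^\perp,h^\star\rangle$. Bessel's inequality gives $\sum_k\langle a_k^\perp,h^\star\rangle^2\le\kappa\|h^\star\|^2$. The difficulty is to retain a bound of this kind when each $a_{P_k}$ is seen through as few as two units per arm.

### 2.3 Connections to prior work

For bounded $n$ and $\kappa\asymp1$, and without a source condition, Theorem 3 of van der Laan et al. (2025) bounds the squared error on the historical experiments by $K^{-\gamma/(2\gamma+1)}$, up to a logarithm, when $\gamma>1/2$. In that range we obtain $K^{-1/2}$ on a new experiment and show that this is optimal. Their theorem covers general entropy classes and does not require C1.

Classical minimax theory for nonparametric instrumental variables assumes a link between smoothness and the conditional expectation operator (Hall and Horowitz, 2005; Chen and Reiss, 2011). In linear models, divergence of $S/\sqrt K=\sqrt M$ is the familiar condition for consistency (Chao and Swanson, 2005; Mikusheva and Sun, 2022). Schur et al. (2026) study many small experiments in a linear model of fixed dimension, under rank or sparsity conditions. Hartog et al. (2026) predict long-term effects within a population of experiments, using finite-dimensional summaries and a theory in which unit-level noise is negligible.

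Several of our tools are known:

- Gradient steps built from two independent samples appear in Baird (1995) and Cesa-Bianchi, Shalev-Shwartz and Shamir (2011). Chen et al. (2024) use them for instrumental variables.
- Lemma 2 below is a loss bound of the type proved by Cesa-Bianchi, Long and Warmuth (1996), and our averaging step follows Bach and Moulines (2013).
- The lower bound uses information percolation (Polyanskiy and Wu, 2020; Abbe and Boix-Adserà, 2020). Its threshold has the Kesten–Stigum scaling of the bipartite block model (Florescu and Perkins, 2016). Hiding a linear system's solution from low-degree polynomials is an idea from optimization (Nemirovsky, 1992).
- The intervals obtain average coverage from an estimated second moment, as in Armstrong, Kolesár and Plagborg-Møller (2022).

## 3 Sequential jackknife estimation

### 3.1 The estimator and an oracle inequality

Fix orthonormal functions $e_1,\dots,e_p$ with span $V$, and identify $V$ with $\mathbb R^p$. Split each arm into two folds $v\in\{0,1\}$, each of size at least $n/3$. Within fold $v$ of experiment $k$, let $\hat a_{k,v}$ be the difference between the arms in the mean of $(e_i(X))_{i\le p}$. Let $\hat\tau_{k,v}$ be the corresponding difference for $Y$.

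Given positive weights $\ell_1,\dots,\ell_p$, put $\Gamma=\operatorname{diag}\{(K\kappa\ell_i)^{-1}\}$. Starting from $h_0=0$, define

$$h_k=h_{k-1}+\Gamma\,\hat a_{k,0}\big(\hat\tau_{k,1}-\langle\hat a_{k,1},h_{k-1}\rangle\big),\qquad \bar h=\frac1K\sum_{k=1}^Kh_{k-1}. \tag{1}$$

One fold supplies the residual and the other supplies its instrument. The prediction is $\langle a_{\rm new},\bar h\rangle$.

The weights must satisfy three conditions at a target level $u>0$. Here $C_0\ge9$ is an absolute constant fixed in Appendix A.

**A1)** *(Step size)* $\min_i\ell_i\ge u\ge C_0/K$.

**A2)** *(Stability)* $\sum_i\ell_i^{-2}\le M/C_0$.

**A3)** *(Variance)* $\displaystyle\Omega:=\min_{I\subseteq\{1,\dots,p\}}\Big\{\sum_{i\in I}\ell_i^{-1}+\max_{i\notin I}\ell_i^{-2}\Big\}\le uM$, where an empty maximum is zero.

**Theorem 1 (Oracle inequality).** *Assume C1, C2 and A1–A3. There is an absolute constant $C$ such that the following hold.*

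*(i) For i.i.d. experiments,*

$$E\,\mathcal R(\bar h)\le C\inf_{h\in V}\Big\{\mathcal R(h)+\kappa\sum_i\ell_i\langle h,e_i\rangle^2\Big\}+C\kappa u .$$

*(ii) Let $P_1,\dots,P_K$ be deterministic, and suppose also that $u\ge S^{-1/2}$. Then the same bound holds for $K^{-1}\sum_kE(\tau_{P_k}-\langle a_{P_k},h_{k-1}\rangle)^2$, with $\mathcal R$ computed under the uniform distribution on $P_1,\dots,P_K$.*

Condition A2 prevents first-stage noise from amplifying itself. It involves squared inverse weights, so the dimension can be of order $M$. This exceeds the total number of units when $n\kappa^2$ is large. Condition A3 reflects the fact that the experiments have total strength $\kappa$, so they are insensitive to noise spread over many directions.

For example, suppose that $\tau_P=\langle a_P,h\rangle$ for some $h\in V$ with $\|h\|\le1$. Constant weights then give risk $O\{\kappa(K^{-1}+\sqrt{Kp}/S)\}$, with no rank condition.

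### 3.2 Choice of weights

Let $V_j$ be the space of polynomials of degree less than $2^j$ in each variable, which has dimension $m_j=2^{jd}$. Block $j$ is the orthogonal complement of $V_{j-1}$ in $V_j$, with $V_{-1}=\{0\}$. Let $\Pi_j$ be the projection onto block $j$.

Take $u\ge u_0:=C_0/K+M^{-1/2}$. Let $J$ and $j_u$ be the largest indices with $m_J\le M$ and $m_{j_u}\le\sqrt{uM}$. Use $V=V_J$, with an orthonormal basis of each block. Writing $[j,J]=1+\min(j,J-j)$, give every basis function of block $j$ the weight

$$\ell_{(j)}=u+2\sqrt{C_0}\Big([j,J]\sqrt{m_j/M}+\lambda_j\Big),\qquad 
\lambda_j=\begin{cases}[j,j_u]^2\,m_j/(uM),&j\le j_u,\\ (uM)^{-1/2},&j>j_u.\end{cases} \tag{2}$$

These weights depend on the smoothness only through the choice of $u$. Define

$$\varepsilon=K^{-1}+\Lambda M^{-\varphi(\gamma)},$$

where $\Lambda=(\log M)^{3/2}$ if $\gamma=1/2$ and $\Lambda=1$ otherwise.

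**Lemma 1 (Tuning).** *For every $u\ge u_0$, the weights (2) satisfy A1–A3. If also $u\ge\varepsilon$, then every $h\in\mathcal H_s$ satisfies*

$$\sum_{j\le J}\ell_{(j)}\|\Pi_jh\|^2+\sum_{j>J}\|\Pi_jh\|^2\lesssim u .$$

**Corollary 1 (Convergence rates).** *Assume C1 and C2, and use the weights (2).*

*(i) For i.i.d. experiments and $u=C_0\varepsilon$, we have $E\,\mathcal R(\bar h)\lesssim\inf_{h\in\mathcal H_s}\mathcal R(h)+\kappa\varepsilon$.*

*(ii) For a deterministic sequence that also satisfies C3, and $u=C_0\varepsilon+S^{-1/2}$, the average squared forecast error is $\lesssim\kappa(\varepsilon+S^{-1/2})$.*

Part (i) allows violations of the exclusion restriction, which enter through the risk of the best index. Part (ii) covers a fixed design, including experiments that drift over time. Since $S^{-1/2}=\sqrt F M^{-1/2}$, its bound is $O(\kappa\varepsilon)$ whenever $F$ is bounded.

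## 4 Minimax theory under many weak experiments

### 4.1 The minimax rate

Let $\Lambda'=(\log M)^{14}$ if $\gamma<(\sqrt2-1)/2$, and $\Lambda'=1$ otherwise.

**Theorem 2 (Minimax prediction error).** *Fix $s>0$ and $d\ge1$. For all $K\ge1$, $n\ge2$ and $\kappa\in(0,1]$ with $M\ge3$,*

$$\kappa\Big(\frac1K+\frac{M^{-\varphi(\gamma)}}{\Lambda'}\Big)\ \lesssim\ \inf_{\hat\tau}\sup_{G\in\mathcal G}E(\hat\tau-\tau_{\rm new})^2\ \lesssim\ \kappa\Big(\frac1K+\Lambda M^{-\varphi(\gamma)}\Big).$$

*Moreover, there is $c=c(s,d)>0$ such that, for every predictor, some $G\in\mathcal G$ gives*

$$\Pr\big\{(\hat\tau-\tau_{\rm new})^2\ge c\,\kappa M^{-\varphi(\gamma)}/\Lambda'\big\}\ge1/10. \tag{3}$$

### 4.2 Discussion

**When learning is possible.** Predicting zero has risk at most $\kappa$, and Appendix B.3 shows that this order cannot be improved when $M<3$. Hence the minimax risk is $o(\kappa)$ if and only if $K\to\infty$ and $M\to\infty$. This criterion is the same for every smoothness level.

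**Allocation of units.** Fix the total sample size, and hence $S$. Then $M=S^2/K$, so adding experiments reduces the first term and increases the second. Apart from the logarithmic factors, the best choice is $K\asymp S^{2\varphi/(1+\varphi)}$. For $\gamma>1/2$ this gives $K\asymp S^{2/3}$ and risk of order $\kappa S^{-2/3}$.

**Sampling the new experiment.** Suppose that $\langle a_{\rm new},\bar h\rangle$ is estimated from $n'$ short-term observations per arm. This adds at most $4E\|\bar h\|^2/n'$ to the risk. Under C3, inequality (7) below gives $E\|\bar h\|^2\lesssim1+F\varepsilon$. The upper bound is therefore unchanged if $n'\ge n\sqrt K$.

## 5 Inference without the instrumental variable model

Suppose that there are $2K$ historical experiments, and fix $\alpha\in(0,1)$. Let $T=\lceil\log_2K\rceil$. On the first $K$ experiments, compute $\bar h_t$ from (1) and (2) with $u=u_t:=2^tu_0$, for $t=0,\dots,T$. On the other $K$, compute

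$$\hat R_t=\frac1K\sum_{k=K+1}^{2K}\ \prod_{v=0,1}\big(\hat\tau_{k,v}-\langle\hat a_{k,v},\bar h_t\rangle\big).$$

Set $v_t=24(1+\|\bar h_t\|^2)/n$ and $\beta_t=2^{t+3}/(\alpha K)$, and define

$$W_t^2=\frac8\alpha\Big\{\max(\hat R_t,0)+v_t\big(\beta_t+\sqrt{\beta_t}\big)\Big\}.$$

Let $\hat t$ minimize $W_t$. The interval is $\langle a_{\rm new},\bar h_{\hat t}\rangle\pm W_{\hat t}$.

**Theorem 3 (Adaptive prediction intervals).** *Assume that the experiments are i.i.d., that C1 holds, and that $(T+1)e^{-\alpha K/16}\le\alpha/4$. Then the interval contains $\tau_{\rm new}$ with probability at least $1-\alpha$. If C2 also holds, then for every $s>0$,*

$$E\,W_{\hat t}^2\le C(s,d,\alpha)\Big\{\inf_{h\in\mathcal H_s}\mathcal R(h)+\kappa\varepsilon\Big\}.$$

Coverage is marginal over the new experiment. It is not a guarantee for an experiment selected for being unlike its predecessors.

Applying (3) to the midpoint of a competing interval shows that the width is optimal in a broad range. Let $\alpha<1/10$ and $F\le\sqrt K$, so that $1/K\le M^{-1/2}$. Then every interval with coverage $1-\alpha$ on $\mathcal G$ has worst-case expected squared width at least of order $\kappa\varepsilon/(\Lambda\Lambda')$. In this range, neither adaptation nor validity outside the model changes the rate, apart from those logarithmic factors.

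## 6 Conclusion and future work

Within a population of experiments satisfying C1–C3, long-term effects can be predicted at a polynomial rate without being identified. Relative to $\kappa$, the rate is determined by $K$, by $Kn^2\kappa^2$ and by the smoothness ratio $s/d$.

Several questions remain. We have not determined the logarithmic factors at $\gamma=1/2$ or below $(\sqrt2-1)/2$, nor the optimal interval width when $F>\sqrt K$. The tuning uses $\kappa$, and the constants are conservative. Finally, our analysis does not cover experiments designed in response to the current index.

## Appendix A. Proofs for Section 3

### A.1 A deterministic lemma

**Lemma 2.** *Let $\|b_k\|^2\le1/2$, and let $y_k=y_{k-1}+b_kf_k$ with $f_k=\delta_k-\langle b_k,y_{k-1}\rangle$. Then*

$$\|y_k\|^2+\tfrac12\sum_{l\le k}f_l^2\le\|y_0\|^2+\sum_{l\le k}\delta_l^2 .$$

*If all $\delta_k=0$, then $\sum_k\langle b_k,y_{k-1}\rangle^2\le2\min\{\|y_0\|^2,\ \sum_k\langle b_k,y_0\rangle^2\}$.*

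*Proof.* We have

$$\|y_k\|^2-\|y_{k-1}\|^2=2f_k(\delta_k-f_k)+\|b_k\|^2f_k^2\le\delta_k^2-f_k^2/2 .$$

Summing proves the first claim and the first bound in the minimum. For the second bound, apply the first claim to $y_k-y_0$. This sequence starts at zero and has inputs $-\langle b_k,y_0\rangle$. ∎

### A.2 Proof of Theorem 1

In Steps 1–4 we condition on $P_1,\dots,P_K$. Hidden constants are absolute, and until (7) they do not depend on $C_0$.

Taking $I=\emptyset$ in A3 shows that $\Omega\le u^{-2}$. Combining this with $\Omega\le uM$ gives $\Omega\le\sqrt{M/u}$. Since $S=\sqrt{KM}$ and $M/S=F$,

$$\Omega/S\le\min\{C_0^{-1/2},\,Fu\}. \tag{4}$$

**Step 1: decomposition.** Let $a_k$ be the projection of $a_{P_k}$ onto $V$, and write $\tau_k=\tau_{P_k}$. Fix $h\in V$ and put

$$\delta_k=\tau_k-\langle a_k,h\rangle,\qquad r_k=\tau_k-\langle a_k,h_{k-1}\rangle,\qquad Q=\frac1K\sum_k\delta_k^2+\kappa\sum_i\ell_i\langle h,e_i\rangle^2 .$$

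Write the residual in (1) as $\hat r_k=r_k+\zeta_k$, and write $\hat a_{k,0}=a_k+\nu_k$. Given the past, $\zeta_k$ and $\nu_k$ are independent and centered. By C1 and the fold sizes,

$$\operatorname{Var}(\zeta_k\mid\text{past})\le\frac{24(1+\|h_{k-1}\|^2)}n,\qquad \operatorname{Cov}(\nu_k)\preceq\frac{12}nI. \tag{5}$$

Define

$$R=\frac1K\sum_kEr_k^2,\qquad \sigma^2=\frac{24}n\max_{k\le K}E(1+\|h_k\|^2).$$

Both are finite by (5) and induction, and $\sum_kE\hat r_k^2\le K(R+\sigma^2)$.

Let $b_k=\Gamma^{1/2}a_k$, so that $\|b_k\|^2\le1/(Ku)\le1/2$. Let $B_k=I-b_kb_k^\top$. Then $\Gamma^{-1/2}(h_k-h)=y_k+z_k+w_k$, where

$$y_k=B_ky_{k-1}+b_k\delta_k,\qquad z_k=B_kz_{k-1}+b_k\zeta_k,\qquad w_k=B_kw_{k-1}+\Gamma^{1/2}\nu_k\hat r_k,$$

with $y_0=-\Gamma^{-1/2}h$ and $z_0=w_0=0$. Set $\Phi_{l,k}=B_k\cdots B_{l+1}$ and $\Phi_{k,k}=I$. These are deterministic contractions, and

$$z_k=\sum_{l\le k}\Phi_{l,k}b_l\zeta_l,\qquad w_k=\sum_{l\le k}\Phi_{l,k}\Gamma^{1/2}\nu_l\hat r_l .$$

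Within each sum the terms are martingale differences, hence uncorrelated.

**Step 2: propagation of noise.** If $\pi_i\ge0$ and $\sum_i\pi_i\le1$, the definition of $\Omega$ gives

$$\sum_i\min(\ell_i^{-1},\pi_i\ell_i^{-2})\le\Omega .$$

Take $\pi_i=\sum_k\langle a_k,e_i\rangle^2/(K\kappa)$. Apply the second part of Lemma 2 with initial value $\Gamma^{1/2}e_i$, and sum over $i$. Do this first for the sequence $b_{l+1},\dots,b_K$, and then for the reversed sequence $b_k,\dots,b_1$. For each fixed $l$ and each fixed $k$, respectively, this gives

$$\sum_{k>l}\|\Gamma^{1/2}\Phi_{l,k-1}^\top b_k\|^2\le\frac{2\Omega}{K\kappa},\qquad \sum_{l\le k}\|\Gamma^{1/2}\Phi_{l,k}b_l\|^2\le\frac{2\Omega}{K\kappa}. \tag{6}$$

**Step 3: errors and norms.** Note that $\|y_0\|^2+\sum_k\delta_k^2=KQ$. Lemma 2, together with (5) and the first bound in (6), controls the three parts of $r_k$:

$$\begin{aligned}
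R_y&:=\frac1K\sum_k(\delta_k-\langle b_k,y_{k-1}\rangle)^2\le2Q,\\
R_z&:=\frac1K\sum_kE\langle b_k,z_{k-1}\rangle^2\le\frac{2\sigma^2}K\sum_l\|b_l\|^2\le\frac{2\sigma^2}{Ku},\\
R_w&:=\frac1K\sum_kE\langle b_k,w_{k-1}\rangle^2\le24(R+\sigma^2)\frac\Omega S .
\end{aligned}$$

Also $R\le3(R_y+R_z+R_w)$.

We next bound the parts of $h_k$. By A1 and Lemma 2, both $\|h\|^2$ and $\|\Gamma^{1/2}y_k\|^2$ are at most $Q/(\kappa u)$. The second bound in (6) gives

$$E\|\Gamma^{1/2}z_k\|^2\le2\sigma^2\Omega/(K\kappa).$$

For any contraction $\Phi$, Cauchy–Schwarz for the Frobenius inner product and A2 give

$$\operatorname{tr}(\Gamma\Phi\Gamma\Phi^\top)\le\operatorname{tr}\Gamma^2\le n^2/(C_0K).$$

Therefore $E\|\Gamma^{1/2}w_k\|^2\le12n(R+\sigma^2)/C_0$.

**Step 4: closing the bounds.** By Step 3 and (4),

$$R\lesssim Q+C_0^{-1/2}(R+\sigma^2),\qquad \sigma^2\lesssim\frac1n+\frac Q{Fu}+C_0^{-1/2}(R+\sigma^2).$$

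Add these inequalities, and fix $C_0$ large enough to absorb the last terms. Since $1/n=\kappa u/(Fu)$, we obtain

$$R+\sigma^2\lesssim Q+\frac{Q+\kappa u}{Fu},\qquad\text{and hence}\qquad (R+\sigma^2)\min(1,Fu)\lesssim Q+\kappa u. \tag{7}$$

With (4), this gives $R_w\lesssim Q+\kappa u$. It also gives $R_z\lesssim Q+(Q+\kappa u)/(Su^2)$. Part (ii) follows.

**Step 5: averaging.** Now let the experiments be i.i.d. Then $EQ$ is the expression inside the infimum in part (i). Let $\bar y,\bar z,\bar w$ be the averages over indices $0,\dots,K-1$.

The experiment $P_k$ is independent of $(y_{k-1},w_{k-1})$ and has law $G$. By Jensen's inequality,

$$E\,\mathcal R(\bar h)\le3\big(ER_y+ER_w+E\,\bar z^\top A\bar z\big),\qquad A:=E\,b_1b_1^\top .$$

Only the last term remains to be bounded.

The coefficient of $\zeta_l$ in $\bar z$ depends only on $P_l,\dots,P_K$. By (5), the variance of $\zeta_l$ given all experiments is bounded by a function of $P_1,\dots,P_{l-1}$ whose mean is at most $E\sigma^2$. By independence,

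$$E\,\bar z^\top A\bar z\le E\sigma^2\cdot E\,\bar z^{\circ\top}A\bar z^\circ .$$

Here $z_k^\circ=B_kz^\circ_{k-1}+b_k\zeta_k^\circ$ and $z_0^\circ=0$, where the $\zeta_k^\circ$ are independent standard normal variables, independent of the experiments.

Since $B_k^2+b_kb_k^\top\preceq I$, induction gives $Ez_k^\circ z_k^{\circ\top}\preceq I$. Write

$$z_k^\circ=(I-A)z_{k-1}^\circ+\mu_k,\qquad \mu_k=(A-b_kb_k^\top)z_{k-1}^\circ+b_k\zeta_k^\circ .$$

The $\mu_k$ are martingale differences, and

$$\operatorname{Cov}(\mu_k)\preceq E[\langle b_k,z^\circ_{k-1}\rangle^2b_kb_k^\top]+A\preceq2A .$$

We have $\bar z^\circ=K^{-1}\sum_lg_l(A)\mu_l$, where $g_l(x)=\sum_{0\le t<K-l}(1-x)^t$. On $[0,1]$, $0\le xg_l(x)\le\min(1,Kx)$. Let $N$ be the matrix obtained by applying $x\mapsto\min(1,Kx)$ to $A$. Then

$$E\,\bar z^{\circ\top}A\bar z^\circ\le2\operatorname{tr}(N)/K .$$

Because $N\preceq I$ and $N\preceq KA$, we have $N_{ii}\le\min(1,\pi_i/\ell_i)$, now with $\pi_i=E\langle a_1,e_i\rangle^2/\kappa$. Thus $\sum_i\ell_iN_{ii}\le1$ and $\sum_iN_{ii}/\ell_i\le\Omega$. Cauchy–Schwarz gives $\operatorname{tr}N\le\sqrt\Omega$. Finally,

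$$\sqrt\Omega/K\le\min\{1/(Ku),\,F\sqrt{u/K}\}\le\min(1,Fu).$$

By (7), $E\,\bar z^\top A\bar z\lesssim EQ+\kappa u$. This proves part (i). ∎

### A.3 Proofs of Lemma 1 and Corollary 1

Condition A1 is immediate. Block $j$ has dimension at most $m_j$, and $\sum_{j\le J}[j,J]^{-2}\le4$. This gives A2. For A3, let $I$ consist of the blocks with $j\le j_u$. Then

$$\Omega\le uM\{2/\sqrt{C_0}+1/(4C_0)\}\le uM .$$

By Jackson's theorem, the distance from $h\in\mathcal H_s$ to $V_j$ is $\lesssim2^{-js}=m_j^{-\gamma}$. Hence $\|\Pi_jh\|^2\lesssim m_j^{-2\gamma}$. The sum in Lemma 1 is therefore at most a constant times

$$u+M^{-2\gamma}+\frac1{\sqrt M}\sum_{j\le J}[j,J]\,m_j^{1/2-2\gamma}+\frac1{uM}\sum_{j\le j_u}[j,j_u]^2m_j^{1-2\gamma}+(uM)^{-1/2-\gamma}.$$

The third term is $\lesssim M^{-\min(1/2,2\gamma)}$ if $\gamma\ne1/4$. If $\gamma=1/4$, it is $\lesssim M^{-1/2}\log^2M\lesssim M^{-3/7}$. In both cases the second and third terms are $\lesssim M^{-\varphi(\gamma)}\le u$.

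For the last two terms there are three cases.

- If $\gamma>1/2$, they are $\lesssim1/(uM)\le u$.
- If $\gamma<1/2$, they are $\lesssim(uM)^{-1/2-\gamma}$. This is at most $u$ because $u\ge M^{-(2\gamma+1)/(2\gamma+3)}$.
- If $\gamma=1/2$, they are $\lesssim\{1+\log(uM)\}^3/(uM)$. This is $\lesssim u$ because $u\ge M^{-1/2}(\log M)^{3/2}$.

This proves Lemma 1.

For Corollary 1, apply Theorem 1 to the projection $h_J$ of $h\in\mathcal H_s$ onto $V_J$. Use Lemma 1 and the bound $\mathcal R(h_J)\le2\mathcal R(h)+2\kappa\|h-h_J\|^2$. ∎

## Appendix B. Proof of Theorem 2

The upper bound is Corollary 1(i). For the lower bound it suffices to prove the term $\kappa/K$ and inequality (3).

### B.1 A common construction

Divide $[0,1]^d$ into $m=q^d$ equal cubes, indexed by $x\in\{1,\dots,m\}$. Split each cube into halves along the first coordinate. Let $\chi_x$ equal $+1$ and $-1$ on the two halves of cube $x$, and zero elsewhere.

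Fix a nonzero smooth function $\psi$ with compact support in $(0,1)^d$. Take it to be odd under the reflection that exchanges the halves, and nonnegative on the first half. Let $\psi_x$ be its copy on cube $x$, obtained by rescaling the argument. If $\psi$ is multiplied by a small enough constant, then $c_\psi:=\int|\psi|\le1/2$ and

$$h_\theta=m^{-\gamma}\sum_x\theta_x\psi_x\in\mathcal H_s\qquad\text{for all }\theta\in[-1,1]^m .$$

For $z\in[-1,1]^m$ and $|\tau|\le1$, define an experiment $P(z,\tau)$ by

$$p^0=1,\qquad p^1=1+\sqrt\kappa\sum_xz_x\chi_x .$$

In each arm, $Y\in\{-1,1\}$ is independent of $X$. Its mean is $0$ under control and $\tau$ under treatment. Conditions C1 and C2 hold. Condition C3 holds with $h^\star=h_\theta$ if

$$\tau=c_\psi\sqrt\kappa\,m^{-\gamma-1}\sum_xz_x\theta_x. \tag{8}$$

In that case $Y-h_\theta(X)$ has mean zero in each arm. The control arms carry no information.

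For the example in Section 2.2, let $m\asymp K$ be a power of $2^d$ with $m\ge100K$. Draw $z$ uniformly from the rows of a Hadamard matrix, and set $\tau=0$. With probability at least $0.99$, the new row differs from every historical row. Both choices $\theta=\pm z_{\rm new}$ then satisfy all historical equations. They give $\tau_{\rm new}=\pm c_\psi\sqrt\kappa m^{-\gamma}$.

### B.2 The identification term

Take $m=1$, and draw $\theta$ uniformly from $\{-1,1\}$. Let $z=1$ with probability $1/(K+1)$ and $z=0$ otherwise, and define $\tau$ by (8).

With probability at least $1/\{e(K+1)\}$, only the new experiment has $z=1$. On that event the observations are independent of $\theta$. The Bayes risk is therefore at least $c_\psi^2\kappa/\{e(K+1)\}$.

### B.3 The first two regimes

Fix $t\in(0,1]$, and draw $\theta$ uniformly from $\{-1,1\}^m$. Each experiment has $z=t\xi$, where $\xi$ is a fresh vector of independent uniform signs. By (8),

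$$\tau=\beta\sum_x\xi_x\theta_x,\qquad \beta=c_\psi\sqrt\kappa\,t\,m^{-\gamma-1}.$$

For densities $f,g$, let $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$ and $\Delta(f,g)=\frac12\int(f-g)^2/(f+g)$. Then $H^2/2\le\Delta\le H^2$.

Consider one experiment, and condition on all coordinates of $\theta$ and $\xi$ except the $x$th. Let $A_\pm$ be the laws of the $n$ treated surrogates when $\xi_x=\pm1$. Let $B_\pm$ be the laws of the $n$ treated outcomes when $\xi_x\theta_x=\pm1$. Subadditivity of $H^2$ over products, together with $|\tau|\le1/2$, gives

$$\Delta(A_+,A_-)\le2Ft^2/m,\qquad\Delta(B_+,B_-)\le2n\beta^2 .$$

When $\theta_x=\pm1$, the treated sample has law $Q_\pm=\frac12(A_+\otimes B_\pm+A_-\otimes B_\mp)$. Consequently,

$$Q_+\pm Q_-=\tfrac12(A_+\pm A_-)\otimes(B_+\pm B_-),\qquad \Delta(Q_+,Q_-)=\Delta(A_+,A_-)\,\Delta(B_+,B_-).$$

By convexity and subadditivity, flipping $\theta_x$ changes the law of all historical data by at most $2Mt^4m^{-2\gamma-3}$ in $H^2$. Suppose that

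$$Mt^4m^{-2\gamma-3}\le1/200. \tag{9}$$

The total variation distance is then at most $1/10$, so any guess of $\theta_x$ errs with probability at least $0.45$.

Draw $\theta'$ from the posterior, conditionally independently of $\theta$ given the historical data. Their Hamming distance $k$ has mean at least $0.45m$. Hence $k\ge m/20$ with probability at least $0.4$.

Let $\tau'_{\rm new}$ be computed from $\theta'$ and $\xi_{\rm new}$. Since $\xi_{\rm new}$ is independent of everything else, $\tau_{\rm new}-\tau'_{\rm new}$ is $2\beta$ times a sum of $k$ independent signs.

For $k\ge1$, such a sum has modulus at least $\sqrt k/4$ with probability at least $1/2$. If $k\le16$, only the value zero is excluded, and it has mass at most $1/2$. If $k>16$, at most $\sqrt k/2$ values are excluded, each of mass at most $k^{-1/2}$.

Thus $|\tau_{\rm new}-\tau'_{\rm new}|\ge\frac\beta2\sqrt{m/20}$ with probability at least $0.2$. The pairs $(\hat\tau,\tau_{\rm new})$ and $(\hat\tau,\tau'_{\rm new})$ have the same law. By the triangle inequality,

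$$\Pr\big\{(\hat\tau-\tau_{\rm new})^2\ge c_\psi^2\,\kappa t^2m^{-2\gamma-1}/320\big\}\ge1/10 .$$

Two choices satisfy (9).

- Taking $m=1$ and $t^4=1/(200M)$ gives the order $\kappa M^{-1/2}$.
- Taking $t=1$ and the least $m=q^d\ge(200M)^{1/(2\gamma+3)}$ gives the order $\kappa M^{-(2\gamma+1)/(2\gamma+3)}$.

This proves (3) for $\gamma\ge(\sqrt2-1)/2$. When $M<3$, the choice $m=1$ and $t^4=1/600$ gives the order $\kappa$ used in Section 4.2.

### B.4 The rough regime

We use the following case of Theorem 3 and Remark 3 of Polyanskiy and Wu (2020).

**Lemma 3 (Channel comparison).** *Let a discrete variable $\iota$ and finitely many signs have any joint law. Obtain $\mathsf N$ by flipping each sign independently with probability $(1-\sqrt\kappa)/2$. Obtain $\mathsf E$ by revealing each sign independently with probability $\kappa$, and erasing it otherwise. Then $I(\iota;\mathsf N)\le I(\iota;\mathsf E)$.*

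Let $m=q^d$ be minimal subject to $m\ge\max(100M,m_0)$, where $m_0$ is a large absolute constant. Put $L=\lceil\log m\rceil$. View $\mathbb R^{3L}$ as $L$ blocks of dimension three, and let $D$ multiply block $i$ by $i/L$.

**Step 1: a random population.** Draw $U_1,\dots,U_m$ independently and uniformly from the unit sphere of $\mathbb R^{3L}$. Independently, draw $g\in\mathbb R^{3L}$ whose blocks are independent uniform unit vectors. Given $(U,g)$, an experiment is $P(z,\tau)$ with

$$z_x=\xi^\top DU_x,\qquad \tau=\beta\,\xi^\top Dg,\qquad \beta=\frac{c_\psi\sqrt\kappa\,m^{-\gamma}}{6L^2},$$

where $\xi$ is uniform on the unit sphere. This defines $G$.

Let $\Sigma=m^{-1}\sum_xU_xU_x^\top$. Its expected squared Frobenius distance from $I/(3L)$ is at most $1/m$. Hence $\Sigma\succeq I/(6L)$, except with probability at most $36L^2/m\le0.01$.

On that event, $\theta_x=U_x^\top\Sigma^{-1}g/(6L^2)$ lies in $[-1,1]$, and (8) holds for every $\xi$. So $G\in\mathcal G$ with probability at least $0.99$.

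**Step 2: two candidate effects.** Let $\omega_i$ be the Lagrange weights for extrapolating from the nodes $(i/L)^2$, $1\le i\le L$, to zero:

$$\omega_i=\prod_{l\ne i}\frac{l^2}{l^2-i^2}=\frac{2(-1)^{i-1}(L!)^2}{(L-i)!\,(L+i)!}.$$

Then $|\omega_i|\le2$, and $\sum_i\omega_i(i/L)^{2j}=\mathbf 1\{j=0\}$ for $0\le j\le L-1$.

Draw $\xi_{\rm new}$, and denote its blocks by $\xi^{(i)}$. Independently draw $g^0$ with the law of $g$. The cosine $c_i$ of the angle between $\xi^{(i)}$ and block $i$ of $g^0$ is uniform on $[-1,1]$, because the blocks have dimension three.

Obtain $g^1$ from $g^0$ by keeping each azimuth around $\xi^{(i)}$ and replacing $c_i$ by

$$c_i+\frac{L^{-5}\omega_i}{(i/L)\,\|\xi^{(i)}\|},\qquad\text{reduced modulo }2\text{ to }[-1,1).$$

This shift preserves the uniform law. Thus $g^1$ also has the law of $g$ and is independent of $\xi_{\rm new}$. Draw an independent fair bit $\iota$ and set $g=g^\iota$. The resulting joint law of $G$ and the experiments is exactly that of Step 1.

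One coordinate of a uniform unit vector in $\mathbb R^{3L}$ has density at most $\sqrt{3L}/2$. Hence all $\|\xi^{(i)}\|\ge L^{-2}$, except with probability at most $\sqrt{3/L}$. In that case each shift has size at most $2L^{-2}$, so a reduction modulo 2 occurs with probability at most $1/L$. When no reduction occurs,

$$\xi_{\rm new}^\top D^{2j+1}(g^1-g^0)=L^{-5}\,\mathbf 1\{j=0\},\qquad 0\le j\le L-1. \tag{10}$$

In particular, the two candidate values of $\tau_{\rm new}$ then differ by $\beta L^{-5}$.

**Step 3: reduction to a forest.** A treated unit of experiment $k$ falls in a uniformly distributed cube $x$. The half in which it falls is a sign with mean $\sqrt\kappa\,\xi_k^\top DU_x$. Generate this sign by drawing a *clean sign* with mean $\xi_k^\top DU_x$ and flipping it as in Lemma 3.

Let $\mathsf W$ consist of:

- the vectors $\xi_{\rm new},g^0,g^1$ and the cube of every treated unit;
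- the *cube labels* $\xi_{\rm new}^\top DU_x$, for $x\le m$;
- the *experiment labels* $\xi_k^\top Dg^\iota$, for $k\le K$.

The predictor's input can be generated from $\mathsf W$, the noisy signs $\mathsf N$ and independent randomness. Applying Lemma 3 conditionally on $\mathsf W$, and then the chain rule, gives

$$I(\iota;\mathsf W,\mathsf N)\le I(\iota;\mathsf W,\mathsf E). \tag{11}$$

Form a bipartite multigraph on experiments and cubes, with one edge for each revealed clean sign. The expected number of ordered pairs of distinct edges from a given experiment to two given cubes is at most $(F/m)^2$.

The expected number of cycles, including double edges, is therefore at most

$$\sum_{j\ge1}K^jm^j(F/m)^{2j}=\sum_{j\ge1}(M/m)^j\le1/99 .$$

Likewise, the expected number of paths that begin and end at cubes and visit $L$ cubes is at most $m(M/m)^{L-1}\le m\,100^{1-L}$.

Let $\mathcal E$ be the event that (10) holds and that the graph is a forest with no path visiting $L$ cubes. For large $m_0$, $\Pr(\mathcal E)\ge0.98$. This event is determined by $\xi_{\rm new},g^0,g^1$, the units' cubes and the erasure pattern. These variables are jointly independent of $\iota$.

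**Step 4: the forest carries no information.** Condition on the variables just listed, and suppose that $\mathcal E$ holds. We claim that the joint law of the labels and revealed signs does not depend on $\iota$.

All these variables are bounded, so it suffices to compare mixed moments. After averaging over the signs, each such moment has the form

$$E\Big[\prod_{(k,x)\in\mathcal A}\xi_k^\top DU_x\ \prod_x(\xi_{\rm new}^\top DU_x)^{p_x}\ \prod_k(\xi_k^\top Dg^\iota)^{q_k}\Big],$$

where $\mathcal A$ is a set of edges of the forest.

A uniform unit vector is a normalized Gaussian vector. Its odd moment tensors therefore vanish, and its even ones are constant multiples of the sum over pairings of their indices. Apply this identity to each of the independent vectors $\xi_k$ and $U_x$.

A choice of pairings at all vertices joins the factors into trails, using each edge once. A forest has no closed trail. Each trail is therefore a path, possibly of length zero, with a label factor at each end. Its contribution is one of the following:

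- $\xi_{\rm new}^\top D^{2j+2}\xi_{\rm new}$, for a path of length $2j$ between cubes;
- $(g^\iota)^\top D^{2j+2}g^\iota=\sum_i(i/L)^{2j+2}$, for a path of length $2j$ between experiments;
- $\xi_{\rm new}^\top D^{2j+1}g^\iota$, for a path of length $2j-1$ from a cube to an experiment.

The first two do not depend on $\iota$. A path of the third kind visits $j$ cubes, so $1\le j\le L-1$. By (10), its contribution does not depend on $\iota$ either. This proves the claim.

**Step 5: conclusion.** By Step 4 and (11), $I(\iota;\mathsf W,\mathsf N)\le0.02\log2$. Pinsker's inequality bounds the total variation distance between the two conditional laws of $(\mathsf W,\mathsf N)$ by $\sqrt{0.04\log2}<0.17$. Every test of $\iota$ thus errs with probability at least $0.41$.

Consider the test that picks the candidate effect closer to $\hat\tau$. Removing the events $\mathcal E^c$ and $\{G\notin\mathcal G\}$ gives

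$$\Pr\big\{G\in\mathcal G,\ |\hat\tau-\tau_{\rm new}|\ge\beta L^{-5}/2\big\}\ge0.38 .$$

Finally, $\beta^2L^{-10}\asymp\kappa M^{-2\gamma}(\log M)^{-14}$. This proves (3) in the remaining regime. ∎

## Appendix C. Proof of Theorem 3

Condition on the first $K$ experiments and their data. Put

$$r_t(P)=\tau_P-\langle a_P,\bar h_t\rangle,\qquad \rho_t=\frac1K\sum_{k=K+1}^{2K}r_t(P_k)^2 .$$

Given also $P_{K+1},\dots,P_{2K}$, the two factors in each term of $\hat R_t$ are independent. Each has mean $r_t(P_k)$ and, as in (5), variance at most $v_t$. So $\hat R_t$ has conditional mean $\rho_t$ and conditional variance at most $(2\rho_tv_t+v_t^2)/K$.

**Coverage.** By Chebyshev's inequality, except with probability $\alpha2^{-t-3}$,

$$\rho_t-\hat R_t\le\sqrt{\beta_t(2\rho_tv_t+v_t^2)}\le\rho_t/2+v_t(\beta_t+\sqrt{\beta_t}).$$

Hence $W_t^2\ge4\rho_t/\alpha$ for all $t$, except with probability $\alpha/4$.

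Let $q_t$ be a $(1-\alpha/2)$-quantile of $r_t(P)^2$ under $G$. Each held-out experiment has $r_t^2\ge q_t$ with probability at least $\alpha/2$. By Chernoff's bound, at least $\alpha K/4$ of them do so, except with probability $e^{-\alpha K/16}$. Thus $4\rho_t/\alpha\ge q_t$ for all $t$, except with probability $\alpha/4$.

Outside these two exceptional events, $W_{\hat t}^2\ge q_{\hat t}$. Since $P_{\rm new}$ is independent of the data, the conditional probability of noncoverage is then at most $\alpha/2$. The total is at most $\alpha$.

**Width.** Here constants may also depend on $\alpha$. Let $t$ be the least index with $u_t\ge\varepsilon$. It exists because $u_T\ge C_0\ge\varepsilon$, and it satisfies $u_t\lesssim\varepsilon$. The variance bound above and $2^t\le2K$ give

$$E\,W_{\hat t}^2\le E\,W_t^2\lesssim E\,\mathcal R(\bar h_t)+\sqrt{2^t/K}\;Ev_t .$$

Since $Fu_t\ge2^t/\sqrt K$, we have $\sqrt{2^t/K}\lesssim\min(1,Fu_t)$. Jensen's inequality gives $Ev_t\le E\sigma^2$, with $\sigma^2$ as in Appendix A.2.

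By (7) and Theorem 1(i), both terms are bounded by a constant times the right-hand side of Theorem 1(i) at $u=u_t$. Lemma 1 bounds this by a constant times $\inf_{h\in\mathcal H_s}\mathcal R(h)+\kappa\varepsilon$, as in the proof of Corollary 1. ∎

## References

Abbe, E. and Boix-Adserà, E. (2020). An information-percolation bound for spin synchronization on general graphs. *Annals of Applied Probability* 30.

Angrist, J., Imbens, G. and Krueger, A. (1999). Jackknife instrumental variables estimation. *Journal of Applied Econometrics* 14.

Armstrong, T., Kolesár, M. and Plagborg-Møller, M. (2022). Robust empirical Bayes confidence intervals. *Econometrica* 90.

Athey, S., Chetty, R., Imbens, G. and Kang, H. (2019). The surrogate index. NBER Working Paper 26463.

Bach, F. and Moulines, E. (2013). Non-strongly-convex smooth stochastic approximation with convergence rate O(1/n). *NeurIPS*.

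Baird, L. (1995). Residual algorithms: reinforcement learning with function approximation. *ICML*.

Bibaut, A., Kallus, N. and Lal, A. (2024). Nonparametric jackknife instrumental variable estimation and confounding robust surrogate indices. arXiv:2406.14140.

Cesa-Bianchi, N., Long, P. and Warmuth, M. (1996). Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Transactions on Neural Networks* 7.

Cesa-Bianchi, N., Shalev-Shwartz, S. and Shamir, O. (2011). Online learning of noisy data. *IEEE Transactions on Information Theory* 57.

Chao, J. and Swanson, N. (2005). Consistent estimation with a large number of weak instruments. *Econometrica* 73.

Chen, X. and Reiss, M. (2011). On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory* 27.

Chen, X., Roy, A., Hu, Y. and Balasubramanian, K. (2024). Stochastic optimization algorithms for instrumental variable regression with streaming data. *NeurIPS*.

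Florescu, L. and Perkins, W. (2016). Spectral thresholds in the bipartite stochastic block model. *COLT*.

Hall, P. and Horowitz, J. (2005). Nonparametric methods for inference in the presence of instrumental variables. *Annals of Statistics* 33.

Hartog, W., Lei, L., Rahurkar, M., Sahni, N. and Tang, Y. (2026). Many hands make light work: long-term effect inference for the experiment reservoir. arXiv:2610.36352.

Mikusheva, A. and Sun, L. (2022). Inference with many weak instruments. *Review of Economic Studies* 89.

Nemirovsky, A. (1992). Information-based complexity of linear operator equations. *Journal of Complexity* 8.

Peysakhovich, A. and Eckles, D. (2018). Learning causal effects from many randomized experiments using regularized instrumental variables. *The Web Conference*.

Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. *Mathematical Statistics and Learning* 2. Theorem numbers follow arXiv:1806.04195.

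Schur, F., Pfister, N., Ding, P., Mukherjee, S. and Peters, J. (2026). Many experiments, few repetitions, unpaired data, and sparse effects: is causal inference possible? arXiv:2601.15254.

van der Laan, L., Kallus, N. and Bibaut, A. (2025). Nonparametric instrumental variable inference with many weak instruments. arXiv:2505.07729.
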